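# GenAI Content Procurement Revisited: Short Optimality Proofs in Two-/Three-Layer Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that trains generative AI (GenAI) on human work can use content bought in one domain to meet demand in another. Ai, Simchi-Levi and Xu (2026) identify the revenue-optimal procurement mechanism for such a platform when creators' costs are independent and bounded, with log-concave distribution functions and densities bounded away from zero. We give a short proof of its truthfulness and optimality under the same assumptions, for any number of domains. The main step averages the incentive constraint over a misreport that rescales the creator's cost quantile. It needs no envelope formula, no characterization of truthful mechanisms and no convexity. The original theorem also asserts *validity*, which requires that a creator's output never fall when other creators' costs rise. We prove this clause for at most two domains and show that it is false in general for three or more. We then give short proofs for the welfare-maximizing and brokered markets. Their *lose-lose* comparison holds except for one revenue inequality, which with $K\ge2$ domains needs the sharp factor $K-1$.

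## 1 Introduction

Human-made content now has two uses. A photograph can be shown to a platform's users, and it can also help train a model that makes videos. Ai, Simchi-Levi and Xu (2026), henceforth ASX, model a platform that buys such content from creators with private costs. Their central result, Theorem 2.1, says that the platform should meet demand at the least total *virtual* cost.

Their proof follows Myerson (1981). It shows that every truthful mechanism has a monotone interim allocation, derives an integral formula for its utilities, and converts that formula into an expression for revenue. Optimality, however, only requires a lower bound on what a competing mechanism pays. This suggests a first question:

> *How little of incentive compatibility is needed to certify the optimal mechanism?*

In Section 2.2 we use a single family of constraints: the creator at cost quantile $\lambda q$ must not gain by reporting quantile $q$. Averaging over $q$ and letting $\lambda\uparrow1$ gives the bound.

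The theorem of ASX has a further clause, called validity, which says that creators behave as substitutes. This clause also supports their finding that a data broker lowers both revenue and welfare. We therefore ask:

> *Does transferable data always make creators substitutes?*

With two domains it does. With three, two specialists may compete as a team against one creator whose data serves both of their domains. A higher cost for one specialist can then put the other out of work. **The validity clause is thus false as stated for three or more domains, and we cannot prove it there.** We prove every other clause of Theorem 2.1 of ASX in its original generality.

### 1.1 Our Contributions

All results are for the model of ASX and its distributional assumptions, recalled in Section 2.1.

**A short proof of revenue optimality.** One chain of inequalities and Fatou's lemma replace the characterization of truthful mechanisms. We never differentiate a competing mechanism's utility or show that its allocation is monotone. The usual exchange argument replaces the Hessian-based convexity lemma of ASX. The whole proof is in Appendix B.1.

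**Short proofs for the other markets.** The welfare-maximizing mechanisms, with and without a creator union, are described by one minimum-cost function. The broker's problem is settled by letting each creator imitate her highest type. We do not treat the revenue-maximizing union problem $\mathcal M_3$, which ASX leave open.

**The range of the substitution claims.** Validity always holds for $K\le2$ domains and can fail for every $K\ge3$. For $K\ge2$, a welfare-maximizing platform that buys directly pays at most $K-1$ times the price of the cheapest broker contract. This factor cannot be improved.

### 1.2 Related Works

The closest work is ASX, whose model, mechanisms and change of variables we use. Our arguments draw on *optimal mechanism design* (Myerson, 1981; Bulow and Roberts, 1989), *weighted incentive constraints* (Armstrong, 1996; Cai et al., 2016) and *procurement of complements* (Archer and Tardos, 2007; Severinov, 2008). Appendix A.1 says what is taken from each.

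## 2 Procurement in Two-Layer Markets

We first consider a platform that contracts with creators directly.

### 2.1 The Model

There are $K$ domains with one creator each. Creator $k$ produces $x_k\ge0$ units at cost $c_kx_k^{\rho_k}$, where $\rho_k\ge1$ is public and $c_k$ is private. GenAI turns $x_i$ units in domain $i$ into $\mu_{ik}x_i^{\gamma_{ik}}$ units in domain $k$, where $\mu_{ik}\ge0$, $\gamma_{ik}\in[0,1]$ and $0^0=1$. Demand in domain $k$ is $d_k\in\mathbb R$. In the variables $y_k=x_k^{\rho_k}$ costs are linear, and the allocations that meet demand form the set

$$
\mathcal I=\Big\{y\ge0:\ y_k^{1/\rho_k}+\sum_{i=1}^K\mu_{ik}y_i^{\gamma_{ik}/\rho_i}\ge d_k\ \text{ for all }k\Big\}.
$$

The following collects the distributional assumptions of ASX and is in force throughout.

**Assumption 2.1 (Costs).** The costs $c_k\in[a_k,b_k]\subset[0,\infty)$ are independent. Each has a distribution function $F_k$ and a density $f_k$ bounded away from zero, and $F_k/f_k$ is nondecreasing.

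The *virtual cost* $vc_k(s)=s+F_k(s)/f_k(s)$ is then nonnegative, bounded and strictly increasing.

A mechanism maps reports $c$ measurably to an allocation $y(c)\in\mathcal I$ and payments $p_k(c)$. Its revenue is $Rev=-\mathbb E\sum_kp_k(c)$ and its social welfare is $SW=-\mathbb E[c\cdot y(c)]$. Write

$$
Q_k(s)=\mathbb E_{-k}\,y_k(s,c_{-k}),\qquad U_k(s)=\mathbb E_{-k}\,p_k(s,c_{-k})-sQ_k(s).
$$

Incentive compatibility (IC) and individual rationality (IR) require, for all $k$ and all types $s,r$,

$$
\text{IC: }\ U_k(s)\ge U_k(r)+(r-s)Q_k(r),\qquad\quad \text{IR: }\ U_k(s)\ge0.
$$

They hold *ex post* if they hold for each fixed $c_{-k}$.

**Definition 2.1 (Validity).** A mechanism is *valid* if each $x_k$, equivalently each $y_k$, is nonincreasing in $c_k$ and nondecreasing in every $c_i$ with $i\ne k$.

For weights $w\ge0$, let

$$
\Psi(w)=\min_{y\in\mathcal I}w\cdot y .
$$

To see that the minimum exists, choose $M>0$ so large that every nonconstant term in the demand constraints is at least $\max_kd_k$ when its variable equals $M$. Truncating coordinates at $M$ preserves feasibility, so we may minimize over the nonempty compact set $\mathcal I\cap[0,M]^K$. In particular, $\Psi$ is nonnegative, nondecreasing and Lipschitz.

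Let $y^*(w)$ be a minimizer. Ties may be broken by any Borel rule whose choice is *undominated*, meaning that no other point of $\mathcal I$ lies coordinatewise below it. This is automatic when all weights are positive, and the lexicographically least minimizer always qualifies. Undominated points lie in $[0,M]^K$.

### 2.2 The Revenue-Maximizing Mechanism $\mathcal M_1$

The mechanisms of ASX for separate creators share one form.

> **Algorithm 1.** Procurement with strictly increasing scores $\varphi_k:[a_k,b_k]\to[0,\infty)$.
>
> **Input:** Reports $c$.
>
> 1. Set $y(c)=y^*(\varphi_1(c_1),\dots,\varphi_K(c_K))$.
> 2. Set $p_k(c)=c_ky_k(c)+\int_{c_k}^{b_k}y_k(\tau,c_{-k})\,d\tau$ for each $k$.
>
> **Output:** Quantities $x_k=y_k(c)^{1/\rho_k}$ and payments $p_k(c)$.

Mechanism $\mathcal M_1$ uses the scores $\varphi_k=vc_k$. We write $Rev_i$ and $SW_i$ for the revenue and welfare of $\mathcal M_i$.

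**Theorem 2.1.** *Under Assumption 2.1, for every $K$, mechanism $\mathcal M_1$ is ex-post IC and IR, and each $x_k$ is nonincreasing in $c_k$. It maximizes revenue among all IC and IR mechanisms, valid or not, and*

$$
Rev_1=-\mathbb E\,\Psi(vc(c)).
$$

*If $K\le2$, it is valid.*

The proof, in Appendix B.1, has two steps. First, every IC and IR mechanism pays creator $k$ at least $\mathbb E[vc_k\,y_k]$. The reason is that her cheapest $\lambda$-fraction of types can imitate her whole type distribution by stretching their quantiles. They would then collect the average rent plus their cost advantage. Their truthful rents are at least this large and make up only part of the total, which forces the total to be large. Second, $\mathcal M_1$ is truthful, meets this bound with equality, and minimizes $vc(c)\cdot y$ at every $c$.

Proposition 4.1 shows that the restriction to $K\le2$ in the last clause cannot be removed.

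### 2.3 The Welfare-Maximizing Mechanisms $\mathcal M_2$ and $\mathcal M_4$

Mechanism $\mathcal M_2$ is Algorithm 1 with $\varphi_k(s)=s$.

A *creator union* reports the whole vector $c$ and receives a single payment $p(c)$. Here IC and IR mean that $p(c)-c\cdot y(c)$ is at least $p(\hat c)-c\cdot y(\hat c)$ for every $\hat c$, and is nonnegative. Mechanism $\mathcal M_4$ allocates $y^*(c)$ and pays the union $c\cdot y^*(c)+\int_c^by^*(w)\cdot dw$.

**Theorem 2.2.** *Under Assumption 2.1, for every $K$, the payments of $\mathcal M_2$ are*

$$
p_k(c)=c_ky_k^*(c)+\Psi(b_k,c_{-k})-\Psi(c),\tag{1}
$$

*and the payment of $\mathcal M_4$ equals $\Psi(b)$ along every Lipschitz path in the type space. In its own market, each mechanism is IC and IR and maximizes welfare. Each has the least expected payment among welfare-maximizing IC and IR mechanisms. Both are valid if $K\le2$.*

Thus $\mathcal M_4$ offers a fixed price and lets the union meet demand as cheaply as it can. Either mechanism needs at most $K+1$ linear minimizations over $\mathcal I$, each solvable to additive error $\epsilon$ in polynomial time. Appendix B.2 proves the theorem and makes the running time precise.

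## 3 Procurement in Three-Layer Markets

The platform now offers a broker a fee $t$ for quantities $z$ that meet demand, before any cost is reported. The broker buys from the creators through an IC and IR mechanism that delivers $x(c)\ge z$ at every report. It minimizes its expected payment and accepts the contract if $t$ covers that payment.

### 3.1 The Mechanisms $\mathcal M_5$ and $\mathcal M_6$ with a Data Broker

Write $\omega_k=z_k^{\rho_k}$ and $\bar c=\mathbb E[c]$. Mechanism $\mathcal M_5$ orders $\omega=y^*(b)$, and $\mathcal M_6$ orders $\omega=y^*(\bar c)$. In both, the fee is $t=b\cdot\omega$, and the broker buys $z_k$ from creator $k$ for $b_k\omega_k$.

**Theorem 3.1.** *Under Assumption 2.1, for every $K$, both mechanisms are valid and solve the broker's problem. Among contracts the broker accepts, $\mathcal M_5$ maximizes the platform's revenue $-t$, and $\mathcal M_6$ maximizes welfare.*

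### 3.2 The Extent of the *Lose-Lose* Effect

Theorem 3.3 of ASX asserts that $Rev_2\ge Rev_4=Rev_5\ge Rev_6$ and $SW_2=SW_4\ge SW_6\ge SW_5$. Only the first revenue inequality needs correcting. Recall that these revenues are nonpositive.

**Theorem 3.2.** *Under Assumption 2.1, the following hold.*

1. *For every $K$, we have $Rev_1\ge Rev_4=Rev_5\ge Rev_6$ and $SW_2=SW_4\ge SW_6\ge SW_5$.*
2. *If $\mathcal M_2$ is valid, in particular if $K\le2$, then $Rev_2\ge Rev_4$.*
3. *For every $K\ge2$, we have $Rev_2\ge(K-1)Rev_4$.*

A broker therefore never raises the best attainable revenue or the best attainable welfare. It can, however, lower the bill of a platform that maximizes welfare, as the next section shows. Both theorems are proved in Appendix C.

## 4 Worked Examples

Set all $\rho_k$ and $\gamma_{ik}$ to $1$. For $k<K$, let $d_k=1$ and $\mu_{Kk}=1$. Let $d_K$ and all other $\mu_{ik}$ be zero. The demand constraints become $y_k+y_K\ge1$ for $k<K$.

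Put $S(w)=\sum_{k<K}w_k$. Given $y_K\in[0,1]$, the least cost is $(1-y_K)S(w)+y_Kw_K$, so

$$
\Psi(w)=\min\{S(w),w_K\}.\tag{2}
$$

For positive weights, the unique minimizer is $(1,\dots,1,0)$ if $S(w)<w_K$, and $(0,\dots,0,1)$ if $S(w)>w_K$.

**Effect of complements on validity.** Let all costs be uniform on $[0,1]$, so that $vc(c)=2c$. For $K=3$, mechanism $\mathcal M_1$ buys one unit from creator 1 at $c=(0.1,0.1,0.5)$. It buys nothing from her at $c=(0.1,0.8,0.6)$, although both other costs have risen. No change of tie-breaking repairs this.

**Proposition 4.1.** *For every $K\ge3$, in this market with independent costs uniform on $[0,1]$, no revenue-maximizing mechanism for separate creators is valid. Neither is any welfare-maximizing two-layer mechanism, with or without a union.*

**Effect of complements on revenue.** Suppose only that $b=(1,\dots,1)$ and $K\ge2$. Then $Rev_4=Rev_5=-1$. By (1) and (2), the total payment of $\mathcal M_2$ is

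$$
T(c)=\min\{S(c),1\}+(K-1)\big(c_K-S(c)\big)^+.\tag{3}
$$

Take $K=3$, with $c_1,c_2$ uniform on $[0,1]$ and $c_3$ uniform on $[2/3,1]$. Since $\mathbb E(s-c_1-c_2)^+=s^3/6$ for $s\in[0,1]$,

$$
\mathbb E\,T=\frac56+\frac13\,\mathbb E[c_3^3]=\frac{335}{324}>1 .
$$

Also $y^*(\bar c)=(0,0,1)$. Hence $Rev_2<Rev_4=Rev_5=Rev_6$.

**Proposition 4.2.** *For every $K\ge2$, there are distributions satisfying Assumption 2.1 for which $Rev_2/Rev_4$ in this market is arbitrarily close to $K-1$.*

Appendix D proves both propositions. It also shows that the failure of validity of $\mathcal M_1$ and the reversal $Rev_2<Rev_4$ persist for nearby parameters with all $\rho_k>1$, $0<\gamma_{ik}<1$, $\mu_{ik}>0$ and $d_k>0$.

## 5 Conclusion and Discussion

Under the assumptions of ASX, the optimality of virtual-cost procurement follows from one family of misreports and pointwise minimization. The GenAI production function matters to this argument only through the existence of a bounded minimizer. Substitution between creators does depend on the production function, and it can fail once there are three domains.

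Two questions remain. Which transfer parameters $(\mu,\gamma)$ make $\mathcal M_1$ valid for all admissible cost distributions? Can a rescaling of several quantiles at once certify an optimal mechanism for the union problem $\mathcal M_3$ in useful special cases?

## A Omitted Details in Section 1

### A.1 Related Works

**Optimal Mechanism Design.** Virtual costs, the payment rule of Algorithm 1 and the inequality in Lemma B.1 go back to Myerson (1981). Dasgupta and Spulber (1990) treat procurement of variable quantities. Lemma B.2 is the textbook verification, written out for completeness. What we change is the proof of Lemma B.1. The view of a virtual value as a derivative in quantile space is due to Bulow and Roberts (1989).

Mechanisms $\mathcal M_2$ and $\mathcal M_4$ are Groves (1973) mechanisms, and the uniqueness of such payments is classical (Holmström, 1979). Identity (5) below is an envelope formula, proved as in Milgrom and Segal (2002). It is not used for Theorem 2.1. ASX already use $\Psi$ and observe that the union's payment is constant.

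**Weighted Incentive Constraints.** Bounding revenue by a weighted sum of selected constraints is weak duality. Armstrong (1996) works along rays in the type space. Cai et al. (2016) derive Myerson's theorem from a flow on a finite type space, and approach continuous distributions by discretization. Bergemann et al. (2017) bound first-price auction revenue with a one-parameter family of deviations, and Deng et al. (2020) measure incentive compatibility by scaling bids. Our proof belongs to this tradition. Because rescaled quantiles remain uniform, it works directly with continuous types and has no multipliers to solve for. We do not know an earlier source for this particular derivation.

**Complements and Intermediaries.** The best organization of suppliers is known to depend on whether their inputs are substitutes or complements (Baron and Besanko, 1992; Mookherjee and Tsumagari, 2004; Severinov, 2008). Section 4 embeds a familiar overpayment example in the GenAI model: a long path competing with a single edge (cf. Archer and Tardos, 2007). Dai et al. (2026) study an intermediary for AI training data in a different model, where creators choose effort.

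## B Omitted Details in Section 2

### B.1 Proof of Theorem 2.1

**Lemma B.1.** *Every IC and IR mechanism satisfies $\mathbb E\,p_k(c)\ge\mathbb E[vc_k(c_k)\,y_k(c)]$ for each $k$.*

*Proof.* Drop the index from $U_k,Q_k,F_k,f_k$ and put $R=\mathbb E\,U(c_k)$. Since $\mathbb E\,p_k=R+\mathbb E[c_kQ(c_k)]$, we may assume $R<\infty$. Let $g=F^{-1}$ and $q=F(c_k)$, so that $q$ is uniform on $[0,1]$ and $c_k=g(q)$. For $0<\lambda<1$,

$$
R\ \overset{\text{IR}}{\ge}\ \int_0^\lambda U(g(u))\,du\ =\ \lambda\,\mathbb E\,U(g(\lambda q))\ \overset{\text{IC}}{\ge}\ \lambda R+\lambda\,\mathbb E\big[(g(q)-g(\lambda q))\,Q(c_k)\big].
$$

Hence

$$
R\ \ge\ \lambda\,\mathbb E\Big[\frac{g(q)-g(\lambda q)}{1-\lambda}\,Q(c_k)\Big].
$$

The integrand is nonnegative. Since $F'=f>0$ almost everywhere, the fraction tends almost surely to $qg'(q)=F(c_k)/f(c_k)$ as $\lambda\uparrow1$. Fatou's lemma gives $R\ge\mathbb E[Q(c_k)F(c_k)/f(c_k)]$. Add $\mathbb E[c_kQ(c_k)]$ to both sides. ∎

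**Lemma B.2.** *Algorithm 1 is ex-post IC and IR, has $y_k$ nonincreasing in $c_k$, and attains equality in Lemma B.1. It is valid if $K\le2$.*

*Proof.* Let $y$ and $y'$ be minimizers for weights $w$ and $w'$. Adding $w\cdot y\le w\cdot y'$ and $w'\cdot y'\le w'\cdot y$ gives

$$
(w'-w)\cdot(y'-y)\le0.\tag{4}
$$

Fix $c_{-k}$ and let $h(s)=y_k(s,c_{-k})$. Since $\varphi_k$ is strictly increasing, (4) shows that $h$ is nonincreasing.

Type $s$ earns $\int_s^{b_k}h\ge0$ by reporting truthfully. By reporting $r$ instead, she loses $\int_s^r(h(\tau)-h(r))\,d\tau$, which is nonnegative for either order of $r$ and $s$. This proves ex-post IR and IC. Her mean utility is

$$
\mathbb E_{c_k}\int_{c_k}^{b_k}h(\tau)\,d\tau=\int_{a_k}^{b_k}F_k(\tau)h(\tau)\,d\tau=\mathbb E_{c_k}\Big[\frac{F_k(c_k)}{f_k(c_k)}h(c_k)\Big].
$$

Adding her mean cost and averaging over $c_{-k}$ gives equality in Lemma B.1.

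For $K=1$ validity is already proved. For $K=2$, raising $c_k$ does not raise $y_k$. If it lowered the other coordinate, the old allocation would be dominated by the new one. ∎

*Proof of Theorem 2.1.* By Lemma B.1, every IC and IR mechanism satisfies

$$
\mathbb E\sum_kp_k(c)\ \ge\ \mathbb E[vc(c)\cdot y(c)]\ \ge\ \mathbb E\,\Psi(vc(c)).
$$

For $\mathcal M_1$, the first inequality is an equality by Lemma B.2, and the second by construction. Lemma B.2 also gives the remaining clauses. ∎

### B.2 Proof of Theorem 2.2

**Payments.** Let $\pi:[0,1]\to[0,\infty)^K$ be a Lipschitz path. Then $\Psi\circ\pi$ is Lipschitz too. The function $r\mapsto\pi(r)\cdot y^*(\pi(s))-\Psi(\pi(r))$ is nonnegative and vanishes at $r=s$. Hence $(\Psi\circ\pi)'(s)=\pi'(s)\cdot y^*(\pi(s))$ for almost every $s$, and

$$
\int_\pi y^*(w)\cdot dw=\Psi(\pi(1))-\Psi(\pi(0)).\tag{5}
$$

Both payment formulas follow.

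**Incentives and welfare.** Both mechanisms minimize $c\cdot y$ at every $c$, so both maximize welfare. Lemma B.2 gives IC and IR for $\mathcal M_2$, and validity of the common allocation rule when $K\le2$. Under $\mathcal M_4$ the payment is constant and a truthful report minimizes the union's cost. Its utility is $\Psi(b)-\Psi(c)\ge0$.

**Least payment without a union.** Fix $c_{-k}$. By (4), the $k$-th coordinates of the minimizers at distinct values of $c_k$ span intervals with disjoint interiors. Only countably many of these intervals can have positive length, so the minimizer is unique for almost every $c$. Every welfare-maximizing mechanism therefore allocates $y^*(c)$ almost surely. By Lemmas B.1 and B.2, it pays at least as much as $\mathcal M_2$ in expectation.

**Least payment with a union.** Let $(y,p)$ be IC, IR and welfare-maximizing. The set $G=\{c:c\cdot y(c)=\Psi(c)\}$ has full measure. For a type $u$ and a type $v\in G$, IC at $u$ and optimality at $v$ give

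$$
p(v)-p(u)\le u\cdot(y(v)-y(u))\le(u-v)\cdot(y(v)-y(u)).
$$

For almost every pair $(c,c')$, all rational convex combinations of $c$ and $c'$ lie in $G$. Summing over $n$ equal steps from $c$ to $c'$ yields

$$
p(c')-p(c)\le\tfrac1n(c-c')\cdot(y(c')-y(c)).
$$

Letting $n\to\infty$ and exchanging $c$ and $c'$ shows that $p$ is almost surely constant. By IR, this constant is at least $\Psi(c)$ for almost every $c$. By continuity it is at least $\Psi(b)$. ∎

**Running time.** This is the only place where convexity of $\mathcal I$ is used. All exponents in its definition lie in $[0,1]$, so the constraint functions are concave. Thus $\mathcal I\cap[0,M+2]^K$ is a convex body, and it contains $[M,M+2]^K$.

Given a membership oracle and inner and outer balls for a convex body, one can find a point within $\epsilon$ of the body that minimizes a linear function up to $\epsilon$. The time is polynomial in the dimension, the encoding length of the data and $\log(1/\epsilon)$ (Grötschel et al., 1988, §4.3). Here an oracle call evaluates the demand constraints, and the data are $w$ and $M$. Adding $\epsilon$ to every coordinate restores feasibility at extra cost $\epsilon\|w\|_1$.

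## C Omitted Details in Section 3

### C.1 Proof of Theorem 3.1

Any mechanism available to the broker has $Q_k\ge\omega_k$. Since type $s$ can report $b_k$, IC and IR give $U_k(s)\ge(b_k-s)\omega_k$. Her expected payment therefore satisfies

$$
U_k(s)+sQ_k(s)\ \ge\ b_k\omega_k+s\,(Q_k(s)-\omega_k).
$$

So the broker pays at least $b\cdot\omega$ in expectation. As costs are almost surely positive, equality forces $y(c)=\omega$ almost surely. Buying $z_k$ for $b_k\omega_k$ regardless of the reports is IC, IR and valid, and attains the bound.

An order $\omega\in\mathcal I$ thus has least acceptable fee $b\cdot\omega$ and welfare $-\bar c\cdot\omega$. These are optimized by $y^*(b)$ and $y^*(\bar c)$, respectively. ∎

### C.2 Proof of Theorem 3.2

**Part 1.** By Theorems 2.2 and 3.1,

$$
-Rev_4=-Rev_5=\Psi(b)\le b\cdot y^*(\bar c)=-Rev_6,
$$

$$
-SW_2=-SW_4=\mathbb E\,\Psi(c)\ \le\ \bar c\cdot y^*(\bar c)=-SW_6\ \le\ \bar c\cdot y^*(b)=-SW_5 .
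$$

The platform could run the second stage of $\mathcal M_5$ itself, so $Rev_1\ge Rev_5$ by Theorem 2.1.

**Part 2.** This is the argument of ASX, which is correct when validity holds. Let $T(c)$ be the total payment of $\mathcal M_2$. Validity and (5) give

$$
T(c)-\Psi(c)=\sum_k\int_{c_k}^{b_k}y_k^*(\tau,c_{-k})\,d\tau\le\sum_k\int_{c_k}^{b_k}y_k^*(b_{<k},\tau,c_{>k})\,d\tau=\Psi(b)-\Psi(c).
$$

Taking expectations yields $Rev_2\ge Rev_4$.

**Part 3.** Since $y^*(c)$ is undominated, some $j$ has $y_j^*(c)\le y_j^*(b)$. Using $y^*(c)$ and $y^*(b)$ as candidate allocations,

$$
\Psi(b_j,c_{-j})\le\Psi(c)+(b_j-c_j)\,y_j^*(c),
$$

$$
\Psi(b_i,c_{-i})\le\Psi(c_j,b_{-j})\le\Psi(b)-(b_j-c_j)\,y_j^*(b)\qquad(i\ne j).
$$

Because $K\ge2$, these sum to $\sum_k\Psi(b_k,c_{-k})\le\Psi(c)+(K-1)\Psi(b)$. By (1),

$$
T(c)=\sum_k\Psi(b_k,c_{-k})-(K-1)\Psi(c)\le(K-1)\Psi(b)-(K-2)\Psi(c)\le(K-1)\Psi(b).
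$$

Take expectations. ∎

## D Omitted Details in Section 4

### D.1 Proof of Proposition 4.1

A revenue-maximizing mechanism must attain equality in the proof of Theorem 2.1, so it minimizes $2c\cdot y$ almost surely. A welfare-maximizing mechanism minimizes $c\cdot y$ almost surely. In either case $y_1(c)=\mathbf 1\{S(c)<c_K\}$ for almost every $c$.

The set of $c_{-2}$ with $0<c_K-\sum_{k\ne2,K}c_k<1$ has positive measure. By Fubini's theorem, it contains a point at which the formula for $y_1$ holds for almost every $c_2$. There $y_1$ falls from $1$ to $0$ as $c_2$ rises, contrary to validity. ∎

### D.2 Proof of Proposition 4.2

Let $c_1,\dots,c_{K-1}$ be exponential with rate $n$, conditioned to lie in $[0,1]$. Let $c_K$ be uniform on $[1-1/n,1]$, with all costs independent. The densities are bounded away from zero and nonincreasing on their supports, so Assumption 2.1 holds.

As $n\to\infty$, the vector $c$ tends in probability to $(0,\dots,0,1)$. The function $T$ in (3) is bounded and continuous, and equals $K-1$ at that point. Hence $Rev_2\to-(K-1)$, while $Rev_4=-1$. ∎

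### D.3 Extension to Nearby Parameters

Fix the cost distributions and a weight vector with positive entries, and let admissible parameters $(\rho,\gamma,\mu,d)$ tend to those of Section 4. If $y$ is feasible in the limit and $\epsilon>0$, then $y+\epsilon\mathbf 1$ satisfies every limiting constraint strictly, so it is eventually feasible. The perturbed minimizers are therefore bounded. Their limit points are feasible by continuity, and optimal by comparison with $y+\epsilon\mathbf 1$.

It follows that $\Psi$ converges at every positive weight vector, and that $y^*$ converges there whenever the limiting minimizer is unique. The violation of validity involves only two such weight vectors, so it persists. By (1) and bounded convergence, $Rev_2$ and $Rev_4$ converge as well, so the strict inequality $Rev_2<Rev_4$ persists. ∎
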